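\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\st}{st}

\title{Bottlenecks in extremal classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shattered sets of an extremal class determine the number of vertices
and edges of its one-inclusion graph, but they do not determine the graph.
We ask whether they determine its bottlenecks, and show that they do, up to a
polynomial factor. Let $C\subseteq\{0,1\}^n$ be extremal of VC dimension
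$d$. Let $u$ be the least possible overlap of two downward-closed families
of shattered sets with $a$ and $|C|-a$ members. We prove that the least
number of edges that separate $a$ concepts from the rest of $C$ lies between
$u/2$ and $2n(d+2)u$. A gap of order $n$ is unavoidable. Hence whether the
single-flip random walk on an extremal class mixes in polynomial time
depends only on the shattered sets. In particular every extremal class of
density $\mu$ has edge expansion at least $\mu/4$, which extends a theorem
of Ding and Mossel on monotone sets.
\end{abstract}

\section{Introduction}

A concept class can be described by what it shatters, or by how its concepts
are placed in the hypercube. The first description leads to the
Vapnik-Chervonenkis (VC) dimension. The second leads to the one-inclusion
graph, in which two concepts are joined if they disagree on a single point.
Several basic results of learning theory pass from one to the other. For
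example, the graph has at most $d$ edges per vertex when the VC dimension is
$d$ \citep{HLW}.

The two descriptions are closest for \emph{extremal} classes, which have
exactly one concept per shattered set. \citet{MW} built optimal-size
labeled compression schemes for these classes, in the sense that the size
equals the VC dimension. Two of the facts they present suggest our question.
The first is that down-shifting turns an extremal class into the
downward-closed class formed by its shattered sets. The second is that
extremal classes are distance preserving, so any two concepts are joined
inside the class by a shortest path of the hypercube.

Short paths may still all run through the same few edges. Can one tell from
the shattered sets whether this happens? Equivalently, can down-shifting
create or destroy a bottleneck of an extremal class? The answer decides
whether a nearly uniform concept is reached quickly by changing one label at
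a time. It is not clear what to expect. Down-shifting turns a path into a
star, so it does change the sizes of cuts, and a loss in each of its $n$
steps could add up to an exponential factor.

\subsection*{Previous work}

Extremal classes are also called lopsided or ample. Their basic theory is
due to \citet{Law}, \citet{BR} and \citet{BCDK}. They generalize
downward-closed classes, but can be much less well behaved. For instance,
they need not contain a concept whose removal leaves an extremal class
\citep{CCMW}. We know of no earlier study of the cuts of general extremal
classes. Two special families have been considered.

The first consists of the downward-closed classes, or monotone sets.
\citet{DM} showed that a monotone set of density $\mu$ in the hypercube has
edge expansion $\Omega(\mu)$. They observed that both sides of a small cut
are close to monotone sets, and that two large monotone sets must overlap.
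\citet{FF} proved the corresponding bound on the spectral gap. They also
showed that the gap of any monotone set is determined, within a factor $n$,
by how negatively two monotone functions on it can be correlated. This is
the closest relative of our main theorem. \citet{Chen} proved that the
mixing time is $O(n\log n)$ when the density is constant. All these
arguments use the monotonicity of the set on which the walk moves.

The second family comes from hyperplane arrangements. \citet{WS} bounded the
conductance of the graph of cells for lines in general position, and
\citet{Marc} studied edge-isoperimetric inequalities for graphs of cells.

Our proofs represent functions on a class by polynomials. This method and
its connection with shattering are well established \citep{Smo,ARS,MR}.
Monomials were also used to count edges of one-inclusion graphs by
\citet{Pab}. We further need the fact that an almost invariant subspace is
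close to an invariant one. It goes back to \citet{Wag} and \citet{KP}, and
linear bounds were given by \citet{PR}.

\subsection*{Our results}

Let $C\subseteq\{0,1\}^n$ be an extremal class of VC dimension $d$, and let
$X$ be the family of its shattered sets. Let $\cut_C(a)$ be the least number
of edges between $a$ concepts and the rest of $C$. Let $\ov_X(a)$ be the
least size of $Y\cap Z$, where $Y$ and $Z$ are downward-closed subfamilies
of $X$ with $a$ and $|X|-a$ members. Our main result is that for every $a$,
\[
\tfrac12\ov_X(a)\;\le\;\cut_C(a)\;\le\;2n(d+2)\ov_X(a).
\]
Thus the shattered sets determine the whole isoperimetric profile within a
factor $O(nd)$, although its values may be exponential in $n$. For bounded
$d$ this factor is best possible up to a constant.

The lower bound loses only a factor of two, and it allows us to carry the
plan of Ding and Mossel over to classes with no monotonicity. We obtain that
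every partition of an extremal class into parts $A$ and $B$ is crossed by at
least $|A||B|/2^{n+1}$ edges. This is tight up to a factor of four, and for
distance preserving classes it fails by an exponential factor. More
generally, every expansion bound for a downward-closed class passes to all
extremal classes with the same shattered sets, at a cost of at most $2n$. We
illustrate this with matroids and with random walks on the orientations of a
graph.

\subsection*{Organization}

Section~\ref{sec:cuts} contains the definitions, the main theorem, two
examples and the linear algebra we use. The lower bound is proved in
Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.
Section~\ref{sec:walks} gives the consequences for expansion and random
walks.

\section{Cuts of extremal classes}\label{sec:cuts}

\subsection{Preliminaries}

\paragraph{Classes and edges.}
A class is a set $C\subseteq\{0,1\}^n$, and its domain is
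$[n]=\{1,\dots,n\}$. An \emph{$i$-edge} of $C$ is a pair of concepts that
differ only in coordinate $i$. We write $e_i(C)$ for the number of
$i$-edges and $e(C)=\sum_ie_i(C)$. For disjoint classes $A$ and $B$, the
number of edges with one end in each is $e(A,B)$.

\paragraph{Restrictions and reductions.}
Deleting coordinate $i$ from all concepts gives the restriction $C-i$. The
reduction $C^i$ consists of those members of $C-i$ that have both their
extensions in $C$. Thus $|C^i|=e_i(C)$ and $|C-i|=|C|-e_i(C)$.

\paragraph{Complexes.}
A \emph{complex} is a family of subsets of $[n]$, possibly empty, that is
closed under taking subsets. We identify sets with their indicator vectors,
so a complex $X$ is the same as a downward-closed class. Note that
\[
X^i=\{S: i\notin S,\ S\cup\{i\}\in X\}
\qquad\text{and}\qquad e(X)=\sum_{S\in X}|S|.
\]

\paragraph{Shattering and extremality.}
The class $C$ \emph{shatters} $S$ if all $2^{|S|}$ patterns on $S$ occur in
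$C$. It \emph{strongly shatters} $S$ if they all occur among concepts that
agree outside $S$. These sets form complexes $s(C)\supseteq\st(C)$, and the
VC dimension is the largest size of a set in $s(C)$. The class is
\emph{extremal} if $s(C)=\st(C)$. Every complex $X$ is extremal, with
$s(X)=X$. We use only the following facts about extremal classes
(see also \citealp[Section~2]{MW}).

\begin{theorem}[\citealp{BR,BCDK}]\label{thm:known}
Let $C$ be extremal and $X=s(C)$. Then $|C|=|X|$. The classes $C-i$ and
$C^i$ are extremal, with $s(C-i)=\{S\in X:i\notin S\}$ and $s(C^i)=X^i$.
\end{theorem}

In particular $e_i(C)=|X^i|$ for each $i$, and therefore
\begin{equation}\label{eq:edges}
e(C)=e(X)=\sum_{S\in X}|S|.
\end{equation}

\subsection{The main theorem and examples}

For a class $C$ and a complex $X$ define
\begin{align*}
\cut_C(a)&=\min\{e(A,C\setminus A): A\subseteq C,\ |A|=a\},\\
\ov_X(a)&=\min\{|Y\cap Z|: Y,Z\subseteq X\text{ complexes},\
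|Y|=a,\ |Z|=|X|-a\}.
\end{align*}
Whenever $Y,Z\subseteq X$ and $|Y|+|Z|=|X|$, as many sets are covered twice
as are not covered at all:
\begin{equation}\label{eq:twice}
|Y\cap Z|=|X\setminus(Y\cup Z)|.
\end{equation}

\begin{theorem}\label{thm:main}
Let $C\subseteq\{0,1\}^n$ be a non-empty extremal class of VC dimension $d$,
and let $X=s(C)$. Then for every integer $0\le a\le|C|$,
\[
\tfrac12\ov_X(a)\le\cut_C(a)\le2n(d+2)\ov_X(a).
\]
\end{theorem}

The first example shows that the two bounds cannot be brought within a
factor $o(n)$ of each other. The second shows the role of extremality.

\begin{example}\label{ex:path}
\textbf{(The path and the star)}
The path $C=\{1^k0^{n-k}:0\le k\le n\}$ is extremal, and its shattered sets
form the star $X=\{\emptyset,\{1\},\dots,\{n\}\}$. For $1\le a\le n$ we have
$\ov_X(a)=\cut_C(a)=1$, while $\cut_X(a)=\min(a,n+1-a)$.
\end{example}

\begin{example}\label{ex:iso}
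\textbf{(A distance preserving class with a narrow bottleneck)}
Let $n=2m$ and $C=P^m\cup Q^m$, where $P=\{00,01,11\}$ and
$Q=\{00,10,11\}$. Both $P^m$ and $Q^m$ preserve distances. For $c\in P^m$
and $c'\in Q^m$, one can choose block by block a concept of
$P^m\cap Q^m=\{00,11\}^m$ that lies on a shortest hypercube path from $c$ to
$c'$. So $C$ preserves distances too.

Take $A=P^m$ and $B=C\setminus A$. Then $e(A,B)=m2^m$. By the
Harris--Kleitman inequality \citep{Kle}, any two complexes on $[n]$ satisfy
\begin{equation}\label{eq:HK}
|Y\cap Z|\ge|Y||Z|/2^n.
\end{equation}
Hence complexes of sizes $|A|=3^m$ and $|B|=3^m-2^m$ share at least
$(9/4)^m-(3/2)^m$ sets. This is exponentially larger than $e(A,B)$.
\end{example}

\subsection{Basic tools from linear algebra}

\paragraph{Monomials.}
Let $\R^C$ be the space of real functions on $C$. For $K\subseteq C$ we
regard $\R^K$ as the subspace of functions that vanish outside $K$. Write
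$x^S=\prod_{i\in S}x_i$. The following lemma is standard \citep{Smo,MR}.

\begin{lemma}\label{lem:mon}
On any class $A$, each monomial $x^T$ is a linear combination of the
monomials $x^S$ with $S\subseteq T$ and $S\in s(A)$. If $C$ is extremal,
then $\{x^S:S\in s(C)\}$ is a basis of $\R^C$.
\end{lemma}
\begin{proof}
If $A$ misses a pattern on $T$, then the indicator of that pattern vanishes
on $A$. This indicator is $\pm x^T$ plus a combination of monomials $x^S$
with $S\subsetneq T$. The first statement follows by induction on $|T|$. It
implies the second because $|s(C)|=|C|$.
\end{proof}

For an extremal class $C$ with $X=s(C)$ and a family $Y\subseteq X$, let
\[
P_Y=\operatorname{span}\{x^S:S\in Y\}\subseteq\R^C.
\]
This space has dimension $|Y|$. Degrees and homogeneous parts of functions
on $C$ always refer to the basis $\{x^S:S\in X\}$.

\paragraph{Leading sets.}
Fix any total order on $X$. The \emph{leading set} of a non-zero function is
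the last $S$ whose monomial occurs in it. For a subspace $W$, let $\lead(W)$
be the family of leading sets of its non-zero members. By Gaussian
elimination $|\lead(W)|=\dim W$. Consequently, for every $Y\subseteq X$,
\begin{equation}\label{eq:lead}
|\lead(W)\cap Y|\ge\dim(W\cap P_Y),
\end{equation}
and equality holds when $Y$ is an initial segment of the order.

\paragraph{Almost invariant subspaces.}
The distance between two subspaces of a finite-dimensional space is
\[
\rho(U,W)=\dim U+\dim W-2\dim(U\cap W).
\]
This is a metric, and invertible linear maps preserve it. The next lemma is
an averaged form, for one finite group, of the principle of
\citet{Wag}, \citet{KP} and \citet{PR}. We include a proof.

\begin{lemma}\label{lem:median}
Let $V$ be a real vector space with a basis $(v_\alpha)$ indexed by distinct
subsets $\alpha$ of $[n]$. For $R\subseteq[n]$ let $g_R$ be the linear map
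with $g_Rv_\alpha=(-1)^{|\alpha\cap R|}v_\alpha$. Then for every subspace
$W$ there is a subspace $U$, spanned by basis vectors, such that
\[
\rho(U,W)\le2^{-n}\sum_R\rho(W,g_RW).
\]
\end{lemma}
\begin{proof}
Let $F(U)=2^{-n}\sum_R\rho(U,g_RW)$. This function takes finitely many
values. For any subspaces $U,U',H$, the space $(U+U')\cap H$ contains
$(U\cap H)+(U'\cap H)$, so
\[
\dim((U+U')\cap H)+\dim(U\cap U'\cap H)\ge\dim(U\cap H)+\dim(U'\cap H).
\]
It follows that $F(U+U')+F(U\cap U')\le F(U)+F(U')$. Thus the sum of two
minimizers of $F$ is a minimizer, and there is a unique largest minimizer
$U$. The maps $g_R$ form a group that preserves $F$, so they all preserve
$U$. Hence $\rho(U,g_RW)=\rho(U,W)$ for each $R$, and
$\rho(U,W)=F(U)\le F(W)$. Finally, the projection onto $v_\alpha$ equals
$2^{-n}\sum_R(-1)^{|\alpha\cap R|}g_R$. It therefore maps $U$ into itself,
and so $U$ is spanned by basis vectors.
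\end{proof}

We apply this lemma once in each direction of Theorem~\ref{thm:main}. For
the lower bound the basis consists of the monomials. For the upper bound it
consists of the indicator functions of single concepts.

\section{From cuts to overlaps}\label{sec:lower}

We first attach a complex $A^*$ to an arbitrary class $A$, using its
standard monomials. Order the subsets of $[n]$ by size, and sets of equal
size by $\sum_{i\in S}2^i$. Call this order $\prec$, and let
\[
A^*=\{T: \text{on }A,\ x^T\text{ is not a linear combination of the }
x^S\text{ with }S\prec T\}.
\]
The monomials of $A^*$ form a basis of $\R^A$, so $|A^*|=|A|$.
Lemma~\ref{lem:mon} gives $A^*\subseteq s(A)$. If $S\prec T$ and
$i\notin T$, then $S\cup\{i\}\prec T\cup\{i\}$. Multiplying a linear
relation by $x_i$ therefore shows that $T\notin A^*$ implies
$T\cup\{i\}\notin A^*$. So $A^*$ is a complex.

The lower bound in Theorem~\ref{thm:main} follows from the next statement.

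\begin{theorem}\label{thm:lower}
If an extremal class $C$ is partitioned into $A$ and $B$, then
\[
|A^*\cap B^*|\le2\,e(A,B).
\]
\end{theorem}

Fix $C$, $A$, $B$ and $X=s(C)$ for the rest of the section. Let
$I_A\subseteq\R^C$ be the space of functions that vanish on $A$, and define
$I_B$ likewise. Then $\R^C=I_A\oplus I_B$. Let $P_{\le k}$ be the space of
functions of degree at most $k$, and put $I_{A,k}=I_A\cap P_{\le k}$. These
spaces are zero for $k=-1$. Let $W_{A,k}$ be the space of the degree $k$
parts of the members of $I_{A,k}$, and let $W_A=\bigoplus_kW_{A,k}$. Then
\begin{equation}\label{eq:top}
\dim W_{A,k}=\dim I_{A,k}-\dim I_{A,k-1},
\qquad \dim W_A=|C|-|A|.
\end{equation}
For $T\in X\setminus A^*$, expressing $x^T$ on $A$ through earlier monomials
of $A^*$ gives a member of $I_A$ with leading set $T$. Its part of top
degree has the same leading set. Comparing cardinalities we get, for the
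order $\prec$,
\begin{equation}\label{eq:leadW}
\lead(W_A)=X\setminus A^*.
\end{equation}
The same notation and facts apply to $B$.

We will show that if the cut is small, then $W_A\cap W_B$ is small. This is
not yet enough, since two subspaces with trivial intersection can have the
same leading sets. We will also show that $W_A$ and $W_B$ are close to
subspaces spanned by monomials, for which that cannot happen. A single count
gives both facts.

Call a subspace \emph{graded} if it is a direct sum $W=\bigoplus_kW_k$ in
which $W_k$ is homogeneous of degree $k$. Let $V_i$ be the span of the $x^S$
with $S\in X$ and $i\notin S$. For graded $W$ define
\[
\|W\|=\sum_kk\dim W_k,\qquad
m_i(W)=\dim W-\dim(W\cap V_i),\qquad
\delta(W)=\sum_im_i(W)-\|W\|.
\]
We call $\delta(W)$ the \emph{defect} of $W$. It is zero if $W$ is spanned
by monomials. The first lemma is a quantitative converse.

\begin{lemma}\label{lem:defect}
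For every graded subspace $W\subseteq\R^C$ there is a family $Y\subseteq X$
with $\rho(W,P_Y)\le2\delta(W)$.
\end{lemma}
\begin{proof}
Let $g_Rx^S=(-1)^{|S\cap R|}x^S$ for $S\in X$. By Lemma~\ref{lem:median} it
suffices to prove that $\rho(W,g_RW)\le2\delta(W)$ for each $R$.

For any total order on $X$, the family $L=\lead(W)$ satisfies
\begin{equation}\label{eq:anyorder}
\sum_{S\in L}|S|=\|W\|
\qquad\text{and}\qquad
|\{S\in L:i\in S\}|\le m_i(W).
\end{equation}
The equality holds because $L$ is the disjoint union of the families
$\lead(W_k)$. The inequality follows from \eqref{eq:lead}.

Fix $R$ and order $X$ so that $|S\cap R|$ is non-decreasing. Let $L$ be
$\lead(W)$ for this order, and let $L'$ be $\lead(W)$ for the reverse order.
For integers $t\ge0$ put
\[
F_t=\{S\in X:|S\cap R|\le t\},\qquad
H_t=(W\cap P_{F_t})\oplus(W\cap P_{X\setminus F_t}).
\]
The family $F_t$ is an initial segment of the first order, and its
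complement is an initial segment of the second. By the equality case of
\eqref{eq:lead}, the codimension of $H_t$ in $W$ is
$|L\setminus F_t|-|L'\setminus F_t|$. Summing over $t$ and using
\eqref{eq:anyorder}, the codimension of $H=\bigcap_tH_t$ in $W$ is at most
\begin{align*}
\sum_{S\in L}|S\cap R|-\sum_{S\in L'}|S\cap R|
&=\sum_{S\in L}|S\cap R|+\sum_{S\in L'}|S\setminus R|-\|W\|\\
&\le\sum_{i\in R}m_i(W)+\sum_{i\notin R}m_i(W)-\|W\|=\delta(W).
\end{align*}
Let $p\in H$. For every $t$, the terms of $p$ with $|S\cap R|\le t$ add up
to a member of $W$. Taking differences, so do the terms with $|S\cap R|=t$.
Hence $g_Rp\in W$. As $g_R$ is an involution, this shows that
$H\subseteq W\cap g_RW$, and so $\rho(W,g_RW)\le2\delta(W)$.
\end{proof}

The second lemma bounds the intersection and both defects by the size of the
cut. It rests on the exact edge count \eqref{eq:edges}.

\begin{lemma}\label{lem:count}
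$\dim(W_A\cap W_B)+\delta(W_A)+\delta(W_B)\le e(A,B)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:known} and Lemma~\ref{lem:mon}, $V_i$ is a copy of the
space of all functions on $C-i$. In this copy $I_A\cap V_i$ consists of the
functions that vanish on $A-i$. Therefore
\[
\dim(I_A\cap V_i)=|C-i|-|A-i|=\dim W_A-\big(e_i(C)-e_i(A)\big).
\]
As in \eqref{eq:top}, the top degree parts of the members of $I_A\cap V_i$
span a space of the same dimension, and this space lies in $W_A\cap V_i$. So
$m_i(W_A)\le e_i(C)-e_i(A)$, and similarly for $B$. Adding up,
\begin{equation}\label{eq:m}
\sum_im_i(W_A)+\sum_im_i(W_B)\le2e(C)-e(A)-e(B)=e(C)+e(A,B).
\end{equation}

Next let $\lambda_k=\dim P_{\le k}-\dim I_{A,k}-\dim I_{B,k}$. Since
$\dim I_A+\dim I_B=|C|$, we can write
\[
\lambda_k=(\dim I_A-\dim I_{A,k})+(\dim I_B-\dim I_{B,k})
-(|C|-\dim P_{\le k}).
\]
By \eqref{eq:top}, the sums of the first two brackets over $k\ge0$ are
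$\|W_A\|$ and $\|W_B\|$. The sum of the third is $\sum_{S\in X}|S|$, which
equals $e(C)$ by \eqref{eq:edges}. Thus
\begin{equation}\label{eq:lambda}
\sum_{k\ge0}\lambda_k=\|W_A\|+\|W_B\|-e(C).
\end{equation}

Finally, consider the pairs $(p,q)\in I_{A,k}\times I_{B,k}$ in which $p$
and $q$ have the same degree $k$ part. They form a space of dimension
\[
\dim I_{A,k-1}+\dim I_{B,k-1}+\dim(W_{A,k}\cap W_{B,k}).
\]
The map $(p,q)\mapsto p-q$ sends this space into $P_{\le k-1}$, and it is
injective because $I_A\cap I_B=0$. Hence
$\dim(W_{A,k}\cap W_{B,k})\le\lambda_{k-1}$, where $\lambda_{-1}=0$. With
\eqref{eq:lambda} this gives
\[
\dim(W_A\cap W_B)\le\|W_A\|+\|W_B\|-e(C).
\]
Adding \eqref{eq:m} to this inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:defect} there is $Y_A\subseteq X$ such that the numbers
\[
p_A=\dim W_A-\dim(W_A\cap P_{Y_A}),\qquad
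q_A=|Y_A|-\dim(W_A\cap P_{Y_A})
\]
satisfy $p_A+q_A\le2\delta(W_A)$. Choose $Y_B$, $p_B$ and $q_B$ in the same
way. By \eqref{eq:lead}, at most $p_A$ members of $\lead(W_A)$ lie outside
$Y_A$, and likewise for $B$. So \eqref{eq:twice} and \eqref{eq:leadW} give
\[
|A^*\cap B^*|=|\lead(W_A)\cap\lead(W_B)|\le|Y_A\cap Y_B|+p_A+p_B.
\]
The intersection of $P_{Y_A\cap Y_B}$ with $W_A$ has codimension at most
$q_A$ in $P_{Y_A\cap Y_B}$, and its intersection with $W_B$ has codimension
at most $q_B$. Hence
\[
|Y_A\cap Y_B|\le\dim(W_A\cap W_B)+q_A+q_B.
\]
Altogether
$|A^*\cap B^*|\le\dim(W_A\cap W_B)+2\delta(W_A)+2\delta(W_B)$. This is at
most $2e(A,B)$ by Lemma~\ref{lem:count}.
\end{proof}

\section{From overlaps to cuts}\label{sec:upper}

Let $C$ be a non-empty extremal class of VC dimension $d$ and let $X=s(C)$.
We now turn a complex $Y\subseteq X$ into a set of concepts $A_Y$ by a greedy
rule. List the concepts of $C$ in a fixed order of non-increasing degree in
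the one-inclusion graph. Go through the list and keep a concept if
evaluation at it, as a linear functional on $P_Y$, is independent of the
evaluations at the concepts kept so far. The resulting set $A_Y$ has $|Y|$
members, and every function on $A_Y$ is the restriction of a member of
$P_Y$.

The upper bound in Theorem~\ref{thm:main} follows from the next statement,
because both cuts in it have at least $\cut_C(|Y|)$ edges.

\begin{theorem}\label{thm:upper}
If $Y,Z\subseteq X$ are complexes with $|Y|+|Z|=|X|$, then
\[
e(A_Y,C\setminus A_Y)+e(A_Z,C\setminus A_Z)\le4n(d+2)\,|Y\cap Z|.
\]
\end{theorem}

For a complex $Y\subseteq X$ let $b(Y)=e(Y,X\setminus Y)$, and let $b_i(Y)$
count the $i$-edges among these edges. Each of them has its smaller end in
$Y$. We begin by relating $b$ to the overlap.

\begin{lemma}\label{lem:boundary}
If $Y,Z\subseteq X$ are complexes with $|Y|+|Z|=|X|$, then
$b(Y)+b(Z)\le(n+d)|Y\cap Z|$.
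\end{lemma}
\begin{proof}
Let $S\subset T$ be an edge of $X$. If it leaves one of the two complexes,
then $S\in Y\cap Z$ or $T\notin Y\cup Z$. If it leaves both, then both
conditions hold. A set is the smaller end of at most $n$ edges and the
larger end of at most $d$. Now use \eqref{eq:twice}.
\end{proof}

If $b(Y)$ is small, then $P_Y$ is close to the space of all functions on
some set of concepts.

\begin{lemma}\label{lem:support}
For every complex $Y\subseteq X$ there is $K\subseteq C$ with
$\rho(P_Y,\R^K)\le b(Y)$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:median} with the basis of indicator functions of
concepts. Then $g_R$ is multiplication by $\prod_{i\in R}(1-2x_i)$. Let
$S\in Y$. By Lemma~\ref{lem:mon}, $x_ix^S$ is a combination of monomials
$x^T$ with $T\in X$ and $T\subseteq S\cup\{i\}$. Such a $T$ either lies in
$Y$ or is the larger end of an $i$-edge that leaves $Y$. Hence
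$\dim(P_Y+g_{\{i\}}P_Y)\le|Y|+b_i(Y)$, which means that
$\rho(P_Y,g_{\{i\}}P_Y)\le2b_i(Y)$. By the triangle inequality,
$\rho(P_Y,g_RP_Y)\le2\sum_{i\in R}b_i(Y)$. The average of this bound over
$R$ is $b(Y)$.
\end{proof}

We apply this lemma to the reductions of $C$, whose concepts are the edges
of $C$. For $A\subseteq C$ let $t(A)$ be the number of edges of $C$ with at
least one end in $A$.

\begin{lemma}\label{lem:touch}
For every complex $Y\subseteq X$ we have $t(A_Y)\le e(Y)+(d+1)b(Y)$.
\end{lemma}
\begin{proof}
Fix a coordinate $j$ with $C^j\ne\emptyset$. For $\varepsilon\in\{0,1\}$ let
$D_\varepsilon$ consist of the members of $C^j$ whose extension by
$x_j=\varepsilon$ lies in $A_Y$. The number of $j$-edges that meet $A_Y$ is
$|D_0\cup D_1|$.

The class $C^j$ is extremal and $s(C^j)=X^j$. The complexes
$Y^j\subseteq Y\cap X^j$ lie in $X^j$ and differ by $b_j(Y)$ sets. Let
$L\subseteq\R^{C^j}$ be spanned by the monomials of $Y\cap X^j$, so that
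$\dim L=|Y^j|+b_j(Y)$. Put $\beta_j=e(Y^j,X^j\setminus Y^j)$.
Lemma~\ref{lem:support} for $C^j$ and $Y^j$, together with the triangle
inequality, gives $K\subseteq C^j$ with
\[
\rho(L,\R^K)\le\beta_j+b_j(Y).
\]

Substituting $x_j=\varepsilon$ in a monomial $x^S$ with $S\in Y$ gives $0$
or $x^{S\setminus\{j\}}$. As a function on $C^j$ this lies in $L$, by
Lemma~\ref{lem:mon}. Since $P_Y$ realizes every function on $A_Y$, the space
$L$ realizes every function on $D_\varepsilon$. So restriction maps $L$ onto
the functions on $D_\varepsilon\setminus K$. Its kernel contains
$L\cap\R^K$, and thus $|D_\varepsilon\setminus K|\le\dim L-\dim(L\cap\R^K)$.
We conclude that
\begin{align*}
|D_0\cup D_1|&\le|K|+2\dim L-2\dim(L\cap\R^K)\\
&=\dim L+\rho(L,\R^K)\;\le\;|Y^j|+2b_j(Y)+\beta_j.
\end{align*}

Now sum over $j$. The numbers $|Y^j|$ add up to $e(Y)$. The number $\beta_j$
counts the edges of $X$ that leave $Y$ and whose smaller end contains $j$.
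The smaller end of an edge of $X$ has at most $d-1$ elements, so
$\sum_j\beta_j\le(d-1)b(Y)$.
\end{proof}

So far the order of the list has played no part. It is used now, to show
that $A_Y$ and $A_Z$ together have almost the total degree of $C$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u=|Y\cap Z|$, and let $\vol(A)$ be the sum of the degrees in $C$ of the
members of $A$. For $1\le k\le n$ let $C_k$ be the set of concepts of degree
at least $k$. It is an initial segment of the list, so $|A_Y\cap C_k|$ is
the dimension of the restriction of $P_Y$ to $C_k$. The same holds for $Z$.
By \eqref{eq:twice}, $P_Y+P_Z$ has codimension $u$ in $\R^C$. Hence
$|A_Y\cap C_k|+|A_Z\cap C_k|\ge|C_k|-u$. Summing over $k$ and using
\eqref{eq:edges},
\[
\vol(A_Y)+\vol(A_Z)\ge2e(X)-nu.
\]
Every $A\subseteq C$ satisfies $e(A,C\setminus A)=2t(A)-\vol(A)$. By
Lemma~\ref{lem:touch}, the sum of the two cuts is therefore at most
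\[
2\big(e(Y)+e(Z)-e(X)\big)+2(d+1)\big(b(Y)+b(Z)\big)+nu.
\]
Here $e(Y)+e(Z)-e(X)\le\sum_{S\in Y\cap Z}|S|\le du$. With
Lemma~\ref{lem:boundary} and $d\le n$, the total is at most
$\big(2d+2(d+1)(n+d)+n\big)u\le4n(d+2)u$.
\end{proof}

\section{Expansion and random walks on extremal classes}\label{sec:walks}

The \emph{edge expansion} of a class with at least two concepts is
\[
h(C)=\min_{1\le a\le|C|/2}\cut_C(a)/a.
\]
The \emph{single-flip walk} on $C$ picks a uniform coordinate and, with
probability $1/2$, flips it provided that the result lies in $C$. The
uniform distribution is stationary and the conductance is $h(C)/(2n)$. By
the standard conductance bounds \citep[Chapters~7, 12 and~13]{LP}, its
mixing time satisfies
\begin{equation}\label{eq:mix}
\frac{n}{2h(C)}\le t_{\rm mix}(C)\le
O\!\left(\frac{n^2\log|C|}{h(C)^2}\right).
\end{equation}

\paragraph{Classes with the same shattered sets.}
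We can now answer the question from the introduction.

\begin{corollary}\label{cor:compare}
Let $C,C'\subseteq\{0,1\}^n$ be extremal classes of VC dimension $d$ with
$s(C)=s(C')=X$. Then for every $a$,
\[
\cut_{C'}(a)\le4n(d+2)\cut_C(a)
\qquad\text{and}\qquad
\cut_X(a)\le(n+d)\cut_C(a).
\]
In particular, along any sequence of extremal classes $C$, the mixing time
on $C$ is polynomial in $n$ if and only if the mixing time on $s(C)$ is.
\end{corollary}
\begin{proof}
The first inequality combines the two sides of Theorem~\ref{thm:main}.
Lemma~\ref{lem:boundary} gives $2\cut_X(a)\le(n+d)\ov_X(a)$, and the second
inequality then follows from the lower bound in Theorem~\ref{thm:main}. For
the last statement, apply the first inequality to $C$ and $X$ in both orders
and use \eqref{eq:mix}.
\end{proof}

By Example~\ref{ex:path}, the second inequality is tight up to a factor of
two.

\paragraph{Dense classes.}
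The density of $C$ is $\mu=|C|/2^n$. For monotone sets the following bound
is due to \citet{DM}, up to the constant.

\begin{corollary}\label{cor:dense}
If an extremal class $C\subseteq\{0,1\}^n$ is partitioned into $A$ and $B$,
then
\[
e(A,B)\ge\frac{|A||B|}{2^{n+1}}.
\]
Hence an extremal class of density $\mu$ has $h(C)\ge\mu/4$ and
$t_{\rm mix}(C)=O(n^3/\mu^2)$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:HK} to the complexes $A^*$ and $B^*$ in
Theorem~\ref{thm:lower}, and then use \eqref{eq:mix}.
\end{proof}

The constant cannot be improved by more than a factor of four. To see this,
let $n=2m+1$ and
\[
A=\{0,1\}^m\times\{0^m\}\times\{0\},\qquad
B=\{0^m\}\times\{0,1\}^m\times\{1\}.
\]
The class $A\cup B$ consists of two cubes in disjoint directions joined by
an edge in a new direction, and it is extremal. It has $e(A,B)=1$ and
$|A||B|/2^{n+1}=1/4$.

\begin{example}
\textbf{(Orientations with a directed path)}
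Let $G$ be a graph with $n$ edges and two marked vertices $s$ and $t$. The
orientations of $G$ that contain a directed path from $s$ to $t$ form an
extremal class. Its density is the probability that $s$ and $t$ stay
connected when each edge is deleted independently with probability $1/2$
\citep{KM}. This class is in general not monotone under any encoding, since
an edge may be needed in either direction. By Corollary~\ref{cor:dense},
reversing one edge at a time mixes in $O(n^3)$ steps whenever that
probability is bounded below. This covers the orientations of the grid
$[0,k+1]\times[0,k]$ with a directed crossing from left to right, where
planar duality gives $\mu=1/2$.
\end{example}

\paragraph{Classes that shatter a matroid.}
Corollary~\ref{cor:compare} also applies to very sparse classes, provided
that something is known about their shattered sets. The following claim is a
consequence of the work of \citet{ALOV2,ALOV3} and \citet{BH}. We give the
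derivation in Appendix~\ref{app:matroid}.

\begin{claim}\label{claim:matroid}
If $X$ is the complex of independent sets of a matroid, then
$\cut_X(a)\ge a(|X|-a)/|X|$.
\end{claim}

Together with Corollary~\ref{cor:compare} and \eqref{eq:mix}, it gives the
next result.

\begin{corollary}\label{cor:matroid}
Let $C\subseteq\{0,1\}^n$ be an extremal class whose shattered sets are the
independent sets of a matroid of rank $d\ge1$. Then $h(C)\ge1/(2n+2d)$ and
$t_{\rm mix}(C)=O(n^4\log|C|)$.
\end{corollary}

The path shows that the order $1/n$ cannot be improved. Maximum classes are
the case of uniform matroids. So a nearly uniform concept of any maximum
class can be drawn in polynomial time, given one concept and a test for
membership in the class.

\begin{example}
\textbf{(Orientations that reach every vertex)}
Let $G$ be a connected graph with $n$ edges and a root. Let $C$ consist of
the orientations in which every vertex can be reached from the root. If
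deleting an edge set $S$ leaves $G$ connected, orient a spanning tree of the
remaining graph away from the root. The edges of $S$ are then free, so $S$
is strongly shattered. Otherwise $S$ contains a cut of $G$. Directing this
cut toward the side of the root gives a pattern that does not occur in $C$,
so $S$ is not shattered. Hence $C$ is extremal and $s(C)$ consists of the
independent sets of the cographic matroid of $G$. By
Corollary~\ref{cor:matroid}, reversing one edge at a time mixes in $O(n^5)$
steps on every connected graph.
\end{example}

\section{Discussion}

An extremal class has as many concepts as shattered sets. We have shown that
this correspondence extends from sizes to cuts: the class has a narrow
bottleneck exactly when its shattered sets can almost be split into two
complexes of the corresponding sizes.

Some quantitative questions remain. We do not know whether the factor $d$ is
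needed in the upper bound of Theorem~\ref{thm:main}, or whether the constant
$1/2$ in the lower bound can be replaced by $1$. Our mixing bounds also go
through conductance, and so they lose a square. It is open whether extremal
classes with the same shattered sets have spectral gaps within a polynomial
factor of each other. For monotone sets of constant density, the sharper
bounds of \citet{FF} and \citet{Chen} are available. It would be interesting
to know whether every extremal class of constant density mixes in
$O(n\log n)$ steps.

\appendix

\section{Proof of Claim~\ref{claim:matroid}}\label{app:matroid}

Let $N=|X|$. As in \citet{ALOVV}, pad the independent sets to a common size
with $n$ new elements. That is, let $\nu$ give probability
$1/\big(N\binom n{|S|}\big)$ to each set $S\cup T$, where $S\in X$ and $T$
is a set of $n-|S|$ new elements. Under $\nu$ the set $S$ is uniform in $X$.
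We use three published results.
\begin{enumerate}
\item The polynomial $\sum_{S\in X}y^{n-|S|}x^S$ is completely log-concave
\citep[Theorem~4.1]{ALOV3}.
\item For homogeneous polynomials, complete and strong log-concavity are
equivalent, and they are preserved by polarization \citep{BH}. Polarizing
$y$ into $n$ variables gives $N$ times the generating polynomial of $\nu$,
so $\nu$ is strongly log-concave.
\item For a strongly log-concave distribution on $n$-element sets, consider
the walk that drops a uniform element and then adds an element with
probability proportional to the weight of the resulting set. This walk has
spectral gap at least $1/n$ \citep[Theorem~1.1]{ALOV2}.
\end{enumerate}

Let $Y\subseteq X$ be any family of size $a$. Let $q$ be the probability
that one step of the stationary walk goes from $S\in Y$ to $S\notin Y$. The
spectral gap gives $q\ge a(N-a)/(nN^2)$.

Consider an intermediate set $R\cup T$ of size $n-1$, where $R\in X$ and
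$|R|=k$. Let $w$ and $w'$ be the total weights of its completions with
$S\in Y$ and with $S\notin Y$. Its contribution to $q$ is
\[
\frac1n\cdot\frac{ww'}{w+w'}\le\frac{\min(w,w')}n.
\]
Let $c(R)$ be the number of edges between $Y$ and $X\setminus Y$ whose
smaller end is $R$. The completions on the opposite side from $R$ have total
weight $c(R)/\big(N\binom n{k+1}\big)$, and this bounds $\min(w,w')$. For a
given $R$ there are $\binom n{k+1}$ choices of $T$. Hence
\[
q\le\sum_R\frac{c(R)}{nN}=\frac{e(Y,X\setminus Y)}{nN}.
\]
Comparing the two bounds on $q$ gives $e(Y,X\setminus Y)\ge a(N-a)/N$. \qed

\end{document}
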